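# Tannenbaum's gain margin meets Kalman's conjecture: the nonlinear equations that first-order algorithms can solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain margin theory gives the best rate at which a time-invariant algorithm solves linear equations with eigenvalues in a prescribed set. The same algorithm may cycle on a nonlinear equation whose Jacobians have those eigenvalues, because Kalman's conjecture is false. We show that the conjecture is true as a statement about synthesis. If one time-invariant algorithm converges uniformly on all linearizations of a map, then another finds its zero from any starting point, at a rate independent of the dimension. No potential, monotonicity, or bound on second derivatives is needed. The corresponding statement for periodic algorithms is false. There is a class of maps whose linearizations are all solved by gradient descent with two alternating step sizes, yet on which no deterministic algorithm can guarantee any progress. Together, these results show that the gain margin problem decides which spectral hypotheses make nonlinear equations tractable. For connected sets of eigenvalues, the nonlinear time constant is polynomial in the linear one, and the degree must grow with the non-normality of the Jacobians.

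## 1 Introduction

Designing a first-order method for quadratic functions is a gain margin problem, and its solution is the heavy-ball method [1], [2]. Wu, Chen, Jovanović and Georgiou [1] showed that periodic schedules cannot improve on this solution. For non-quadratic functions they replaced the conformal map with the circle criterion, which confines the nonlinearity to one disc.

Some such precaution is necessary. Kalman [3], and Markus and Yamabe [4], conjectured that a system is globally stable when all its linearizations are. Both conjectures fail [5], [6], and the heavy-ball method itself can cycle on a smooth strongly convex function [7].

Two separate theories have developed as a result. The first allows arbitrary sets of eigenvalues, but its guarantees are linear or local [8], [9]. The second is global, but rests on monotonicity or on a quadratic inequality that relaxes it [10]–[12], or else uses transposed Jacobians and additional smoothness [13].

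The counterexamples concern a fixed algorithm, whereas a designer may change the algorithm. This suggests a different question. *If the gain margin problem is solvable for the Jacobians of $F$, can $F(x)=0$ be solved globally from values of $F$, at a cost independent of the dimension?*

We prove that it can, and that the condition is also necessary. Suppose the Jacobians have eigenvalues in $K$ and eigenvector matrices of condition number at most $M$.

- Under a mild assumption on $K$, the nonlinear problem is tractable for every $M$ if and only if the time-invariant gain margin problem for $K$ is solvable (Theorem 10). Periodic algorithms handle more sets $K$ on linear equations, but this advantage does not survive nonlinearity.
- For connected $K$, the optimal nonlinear time constant lies between $\tau_K$ and $4\tau_K^{2.6M}$, where $\tau_K$ is the linear one (Theorem 7).
- For $K=[\mu,\ell]$ and large $\kappa=\ell/\mu$, the time constant is at least $\kappa^{c\log M}$, although every linearization admits Polyak's $\sqrt\kappa$ (Theorem 11).

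The positive result applies to any time-invariant algorithm with a continuously differentiable update, including implicit and splitting schemes (Theorem 6).

The algorithms build on the method of continuity, familiar in control from homotopy proofs of stability [14], [15]. Nested contractions along a homotopy were used for monotone equations by Gaponenko [16], and our recursion has the shape of a multigrid W-cycle. The lower bounds combine Nemirovsky's resisting oracle [17] with one step of Gromov's convex integration [18].

Section 2 reviews the gain margin problem for planar sets. Section 3 constructs the algorithms, and Section 4 proves the limitations. Section 5 confirms the suggestion in [1] that gradient descent is optimal for sector-bounded gradients. Section 6 is an epilogue.

### Notation and Preliminaries

Norms are Euclidean or spectral, and $F'$ is the Jacobian of $F$. The open unit disc is $\mathbb D$, and $\mathbb D^c$ is its complement in the Riemann sphere. Throughout, $K\subset\mathbb C\setminus\{0\}$ is nonempty, compact, and symmetric about the real axis.

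For $M\ge1$, the class $\mathcal M_{K,M}$ consists of the $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$, in all dimensions $d$, such that at every $x$
$$F'(x)=SDS^{-1},\qquad D\text{ diagonal with entries in }K,\qquad \|S\|\,\|S^{-1}\|\le M .$$
The complex matrices $S$ and $D$ may depend on $x$.

We use *Hadamard's theorem* [19]: a $C^1$ self-map of $\mathbb R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. In particular, each $F\in\mathcal M_{K,M}$ has a unique zero $x^\star$.

An *algorithm* is any deterministic rule that computes $x[t+1]$ from $x[0]$ and $F(x[0]),\dots,F(x[t])$. The *optimal rate* $\rho(\mathcal C)$ of a class $\mathcal C$ is the infimum of those $\gamma\in(0,1]$ for which some algorithm satisfies
$$\|x[t]-x^\star\|\le c\,\gamma^t\|x[0]-x^\star\|\quad\text{for all }t, \tag{1}$$
with $c$ independent of $F\in\mathcal C$, of $d$, and of $x[0]$. The *time constant* is
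$$\tau(\mathcal C)=\frac{1+\rho(\mathcal C)}{1-\rho(\mathcal C)}\in[1,\infty].$$

## 2 The gain margin problem for a planar set of gains

A linear time-invariant (LTI) algorithm is a filter $G(z)$ from $-F(x[t])$ to $x[t]$. On an affine map, each eigenvalue of the matrix acts as a loop gain. This leads to the following form of Tannenbaum's problem [20].

> *The gain margin problem for $K$.* Find a real rational, strictly proper $G$ with a pole at $z=1$ such that $1+\lambda G(z)\ne0$ for all $\lambda\in K$ and $z\in\mathbb D^c$.

### 2.1 Solution by conformal mapping

Call $K$ *regular* if it is connected, has more than one point, and $0$ and $\infty$ lie in the same component $\Omega$ of its complement. There is then a unique conformal map $\Psi:\mathbb D\to\Omega$ with
$$\Psi(0)=\infty,\qquad \Psi(\rho_K)=0\quad\text{for some }\rho_K\in(0,1).$$
By uniqueness, $\Psi$ commutes with conjugation. The filter
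$$G(z)=-1/\Psi(\rho_K/z) \tag{2}$$
has no closed-loop pole in $|z|>\rho_K$ for any $\lambda\in K$. We write $\tau_K=(1+\rho_K)/(1-\rho_K)$.

For example, let $0<a<b$ and $0\le\phi<\pi$, and let $\mathbb L$ be the closure of
$$\{(a+bw)/(1+w):|\arg w|\le\phi\}.$$
The power $(-w)^{\pi/(2\pi-2\phi)}$ takes the complement of this lens to a half-plane, so
$$\tau_{\mathbb L}=(b/a)^{\pi/(2\pi-2\phi)}. \tag{3}$$
For $\phi=0$ this is the heavy-ball time constant, and for $\phi=\pi/2$ it is that of gradient descent.

Two vectors $u,v$ at an angle of at most $\phi$ satisfy $|u+v|\ge\cos(\phi/2)(|u|+|v|)$. Consequently,
$$\mathbb L\subset\{\lambda:\ a\cos(\phi/2)\le|\lambda|\le b/\cos(\phi/2),\ |\arg\lambda|\le\phi\}. \tag{4}$$

**Proposition 1.** *The gain margin problem for $K$ is solvable if and only if $K$ misses $(-\infty,0)$ or misses $(0,\infty)$. In that case $K$ is contained in a regular set.*

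*Proof.* If $G$ is a solution, then $-1/G(z)$, $z\in[1,\infty]$, is a path in $\mathbb R\cup\{\infty\}$ from $0$ to $\infty$ that avoids $K$. It covers one of the two half-lines.

Conversely, suppose $K$ misses a half-line. Then it lies in an annular sector $\{a\le|\lambda|\le b,\ |\arg(\pm\lambda)|\le\phi\}$ with $\phi<\pi$, which is regular. Take (2) for this sector and put $R(z)=(z-1)G(z)$. This function is analytic near $\mathbb D^c$, and $(z-1+\lambda R(z))/z$ has no zero on the compact set $K\times\mathbb D^c$. The same holds for a sufficiently long partial sum of the series of $R$ in $1/z$, which gives a rational solution. ∎

### 2.2 A bound for all algorithms on affine maps

For a compact set $E\subset\mathbb C$, let $m_N(E)$ be the infimum of $\max_E|p|$ over real polynomials of degree at most $N$ with $p(0)=1$. The maximum principle gives
$$m_N(E)\ge\rho_E^N\ \text{ if $E$ is regular},\qquad m_N(E)\ge1\ \text{ if $E$ is a circle enclosing }0. \tag{5}$$
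For the first inequality, apply it to $w^Np(\Psi(w))$ and evaluate at $w=\rho_E$.

The following is a version of the standard lower bound for linear equations [17]; see also [21]. We need it for prescribed blocks that may be non-normal.

**Proposition 2.** *For each $\zeta\in E$, let $A_\zeta$ be a real square matrix with eigenvalue $\zeta$. For every algorithm and every $N$, there is a map $x\mapsto J(x-x^\star)$, with $J$ orthogonally similar to a finite direct sum of matrices $A_\zeta$, on which*
$$\|x[N]-x^\star\|\ge m_N(E)\,\|x[0]-x^\star\|,\qquad x[0]\ne x^\star .$$
*This remains true if the algorithm receives $\|x[t]-x^\star\|$ with each evaluation.*

*Proof.* See Appendix A. ∎

By the *normal blocks* we mean the $2\times2$ real matrices of multiplication by $\zeta$.

## 3 From linearizations to nonlinear equations

The necessity part of Proposition 1 uses the transfer function only for real $z\in[1,\infty]$. These values describe a deformation of the identity into the equation to be solved. This deformation is the part of a linear design that carries over to nonlinear maps.

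### 3.1 Homotopies of finite length

**Definition 1.** A *homotopy of length $\Lambda>0$* for $F$ is a family
$$H_\sigma(x)=\alpha(\sigma)x+\beta(\sigma)F(x),$$
with $\alpha,\beta$ real, continuous and piecewise $C^1$ on a compact interval. It starts at a nonzero multiple of the identity, ends at a nonzero multiple of $F$, and satisfies, for all $x,y$,
$$\big\|\partial_\sigma\big(H_\sigma(x)-H_\sigma(y)\big)\big\|\le m(\sigma)\,\|H_\sigma(x)-H_\sigma(y)\|,\qquad\int m(\sigma)\,d\sigma\le\Lambda . \tag{6}$$

After dividing by a constant, we may assume that the family starts at the identity. Gronwall's inequality then gives
$$e^{-\Lambda}\|x-y\|\le\|H_\sigma(x)-H_\sigma(y)\|\le e^{\Lambda}\|x-y\|. \tag{7}$$

Although (6) involves pairs of points, it can be checked on one linearization at a time.

**Lemma 3.** *Let $F$ be $C^1$ and fix $\sigma$. Suppose that, as $J$ ranges over the Jacobians of $F$, the matrices $\alpha I+\beta J$ have uniformly bounded inverses and*
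$$\|(\alpha'I+\beta'J)(\alpha I+\beta J)^{-1}\|\le m(\sigma).$$
*Then the first inequality in (6) holds.*

*Proof.* By Hadamard's theorem, $H_\sigma$ is a diffeomorphism. The map $(\partial_\sigma H_\sigma)\circ H_\sigma^{-1}$ is defined on all of $\mathbb R^d$ and has Jacobians of norm at most $m(\sigma)$. It is therefore $m(\sigma)$-Lipschitz. ∎

### 3.2 An algorithm with a periodic schedule

Put $h=\pi/6-\operatorname{artanh}(1/4)=0.2681\ldots$ and $n=\lceil\Lambda/h\rceil$. Divide the parameter interval into $n$ pieces, on each of which $\int m\le h$. Denote the maps at the division points by $H_0,\dots,H_n$. One evaluation of $F(x)$ supplies all the values $H_j(x)$.

> *The doubling schedule.* The procedure $\mathrm{Move}_j(x,r)$ attempts to change the value of $H_j$ by $r$.
>
> For $j=0$, it returns $x+r$, where $F$ is then evaluated. For $j\ge1$, it computes
> $$x'=\mathrm{Move}_{j-1}\big(x,\tfrac{2}{\sqrt5}r\big),\qquad r'=r-H_j(x')+H_j(x),$$
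> and returns $\mathrm{Move}_{j-1}\big(x',\tfrac2{\sqrt5}r'\big)$.
>
> The algorithm repeats $x\leftarrow\mathrm{Move}_n(x,-H_n(x))$.

This is a linear algorithm with scalar coefficients. It has period $2^n$ and stores $O(n)$ vectors.

**Theorem 4.** *If $F$ has a homotopy of length $\Lambda$, then it has a unique zero. The doubling schedule has period at most $2e^{2.6\Lambda}$ and reduces $\|F(x)\|$ by a factor of at least $4$ in each period. If the same coefficients $\alpha,\beta$ and bound $m$ serve a whole class $\mathcal C$, then $\tau(\mathcal C)\le4e^{2.6\Lambda}$.*

*Proof.* For nonzero vectors $u,v$, let $X=\log(\|u\|/\|v\|)$, let $Y$ be the angle between them, and put
$$\operatorname{dist}(u,v)=R=\sqrt{X^2+Y^2}.$$
This is the product metric on log-radius and direction. The endpoints of a path $u(\sigma)$ are at distance at most $\int\|u'\|/\|u\|\,d\sigma$.

The derivative of $\log\cosh\sqrt s$ is at most $1/2$, and that of $-\log\cos\sqrt s$ is at least $1/2$. Hence
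$$\log\cosh R\le\log\cosh X-\log\cos Y\le-\log\cos R,$$
where the first inequality holds for $Y<\pi/2$ and the second for $R<\pi/2$.

Let $r\neq0$, $0<q<1$, and $v=\sqrt{1-q^2}\,r$. Expanding the square shows that $\|u-r\|\le q\|r\|$ is equivalent to $\sqrt{1-q^2}\cosh X\le\cos Y$. Therefore
$$\operatorname{dist}(u,v)\le\arcsin q\ \Longrightarrow\ \|u-r\|\le q\|r\|\ \Longrightarrow\ \operatorname{dist}(u,v)\le\operatorname{artanh}q. \tag{8}$$

We claim that $x^+=\mathrm{Move}_j(x,r)$ satisfies
$$\|H_j(x^+)-H_j(x)-r\|\le\tfrac14\|r\|. \tag{9}$$
This is clear if $j=0$ or $r=0$. Assume it for $j-1$. The second implication in (8), with $q=1/4$ and request $2r/\sqrt5$, gives
$$\operatorname{dist}\big(H_{j-1}(x')-H_{j-1}(x),\tfrac{\sqrt3}{2}r\big)\le\operatorname{artanh}\tfrac14 .$$
By (6), passing from $H_{j-1}$ to $H_j$ moves the increment a distance at most $h$. Thus $H_j(x')-H_j(x)$ is within distance $\pi/6$ of $\frac{\sqrt3}2r$. The first implication in (8), with $q=1/2$, gives $\|r'\|\le\|r\|/2$. The second call halves the remainder again, which proves (9).

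Each period therefore divides $\|H_n(x)\|$ by at least $4$. By (7), the points at the ends of the periods converge to a zero, and this zero is unique. Requests do not grow down the recursion, so every step within a period is no longer than the residual at its start. Together with (7), this proves (1) with $\gamma=4^{-1/2^n}$ and with $c$ depending only on $\Lambda$.

Finally, $(\log2)/h<2.6$ gives $2^n\le2e^{2.6\Lambda}$, and
$$\frac{1+\gamma}{1-\gamma}=\coth\frac{\log2}{2^n}\le1+\frac{2^n}{\log 2}\le4e^{2.6\Lambda}.\qquad∎$$

Periodicity can be removed at the price of a larger exponent.

**Proposition 5.** *Under the hypothesis of Theorem 4, an LTI algorithm with scalar coefficients satisfies (1) with $\gamma=1-\frac14e^{-17\Lambda}$. Its coefficients depend only on $\alpha$, $\beta$, $m$ and $\Lambda$.*

*Proof.* See Appendix B. ∎

### 3.3 Kalman's conjecture as a synthesis problem

A time-invariant algorithm is an iteration $\xi[t+1]=T(\xi[t])$ of its state. In the LTI case, $T(\xi)=A\xi-BF(C\xi)$. The matrix $T'(\xi)$ is then the closed-loop matrix obtained by replacing $F$ with its linearization at $C\xi$. The hypothesis below thus says that the algorithm converges uniformly on all linearizations.

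**Theorem 6.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $C^1$, let $M\ge1$ and $0<\rho<1$, and suppose that*
$$\|T'(\xi)^k\|\le M\rho^k\quad\text{for all }\xi\text{ and all }k\ge1.$$
*Then $T$ has a unique fixed point. From any starting point, a periodic linear algorithm divides $\|\xi-T(\xi)\|$ by at least $4$ in each period. The period consists of at most*
$$2(1-\rho)^{-2.6M}$$
*evaluations of $T$. An LTI algorithm also converges globally, at rate at most $1-\frac14(1-\rho)^{17M}$. Both algorithms depend only on $M$ and $\rho$.*

*Proof.* Take $F(\xi)=\xi-T(\xi)$ and $H_\sigma(\xi)=\xi-\sigma T(\xi)$ for $0\le\sigma\le1$. With $J=T'(\xi)$, the Neumann series gives
$$\|(I-\sigma J)^{-1}\|\le\frac M{1-\rho},\qquad\|J(I-\sigma J)^{-1}\|\le\frac{M\rho}{1-\sigma\rho}.$$
By Lemma 3, this is a homotopy of length $M\log\frac1{1-\rho}$. Apply Theorem 4 and Proposition 5. ∎

Nothing is assumed about products of Jacobians at different points, and the iteration of $T$ itself need not converge.

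### 3.4 The conformal map as a homotopy

The optimal filter (2) provides a homotopy whose length is controlled by the linear time constant.

**Theorem 7.** *For every regular $K$ and every $M\ge1$,*
$$\tau_K\le\tau(\mathcal M_{K,M})\le4\,\tau_K^{2.6M}.$$

*Proof.* The lower bound follows from (5) and Proposition 2 with normal blocks.

For the upper bound, put $\varphi=-1/\Psi$ and define, for $0\le\sigma<\rho_K$,
$$\alpha(\sigma)=\big((1-\sigma^2)|\varphi'(\sigma)|\big)^{-1/2},\qquad\beta(\sigma)=\alpha(\sigma)\varphi(\sigma).$$
The function $\varphi$ has a simple zero at $0$ and a simple pole at $\rho_K$. Thus $\alpha$ and $\beta$ extend smoothly to $[0,\rho_K]$, with $\beta(0)=\alpha(\rho_K)=0$ and $\alpha(0)\beta(\rho_K)\ne0$. Moreover, $\alpha+\beta\lambda$ does not vanish on $[0,\rho_K]\times K$.

For $\lambda\in K$, the function $f=1/(\lambda-\Psi)=\varphi/(1+\lambda\varphi)$ is analytic and injective on $\mathbb D$. Differentiation gives
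$$(\alpha+\beta\lambda)^{-2}=\pm(1-\sigma^2)f'(\sigma).$$
Every injective analytic function on $\mathbb D$ satisfies the Koebe–Bieberbach estimate [22, Theorem 2.4]
$$\left|\frac{f''(\sigma)}{f'(\sigma)}-\frac{2\sigma}{1-\sigma^2}\right|\le\frac4{1-\sigma^2},\qquad0\le\sigma<1.$$
Taking logarithmic derivatives in the preceding identity, we obtain
$$\left|\frac{\alpha'+\beta'\lambda}{\alpha+\beta\lambda}\right|\le\frac2{1-\sigma^2}\qquad(\lambda\in K). \tag{10}$$
Diagonalizing each Jacobian shows that Lemma 3 applies with $m(\sigma)=2M/(1-\sigma^2)$. The length is $M\log\tau_K$, and Theorem 4 completes the proof. ∎

**Remark 1.** The *scaled relative graph* of $F$ [23] consists of the complex numbers $\lambda$ with modulus $\|\Delta F\|/\|\Delta x\|$ and argument $\pm\angle(\Delta F,\Delta x)$, over all increments. For real coefficients,
$$\|\alpha\Delta x+\beta\Delta F\|=|\alpha+\beta\lambda|\,\|\Delta x\|.$$
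Hence (10) implies (6) directly. Maps with scaled relative graph in a regular set $K$ therefore have time constant at most $4\tau_K^{2.6}$. No differentiability is required, and no circle need separate $K$ from the origin. ◇

Monotonicity means that the angle between $\Delta F$ and $\Delta x$ is at most $\pi/2$. The threshold for tractability turns out to be $\pi$.

**Corollary 8.** *Let $\mathcal A$ be the class of maps satisfying*
$$\mu\|\Delta x\|\le\|\Delta F\|\le\ell\|\Delta x\|,\qquad\angle(\Delta F,\Delta x)\le\phi,$$
*and put $\kappa=\ell/\mu$. For $\pi/2\le\phi<\pi$,*
$$\big(\kappa\cos^2\tfrac\phi2\big)^{\pi/(2\pi-2\phi)}\le\tau(\mathcal A)\le150\,(4\kappa)^{1.3\tan(\phi/2)}.$$
*For $\phi=\pi$, we have $\tau(\mathcal A)=\infty$.*

*Proof.* Join the following three families, rescaled to agree at the junctions:

- $x+sF(x)$, with $s$ going from $0$ to $1/(2\ell)$;
- $s^{-1/2}x+s^{1/2}F(x)$, with $s$ going from $1/(2\ell)$ to $2/\mu$;
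- $sx+F(x)$, with $s$ going from $\mu/2$ to $0$.

The first and last have length $\log2$. For $\phi\ge\pi/2$, vectors at an angle of at most $\phi$ satisfy $\|u-v\|\le\tan(\phi/2)\|u+v\|$. The middle family therefore has length $\frac12\tan(\phi/2)\log(4\kappa)$. Theorem 4 gives the upper bound.

A real normal matrix with spectrum in $\{\mu\le|\lambda|\le\ell,\ |\arg\lambda|\le\phi\}$ belongs to $\mathcal A$, by the Cauchy–Schwarz inequality and $\cos\phi\le0$. If $\kappa\cos^2(\phi/2)>1$, apply Proposition 2 to the lens in (3)–(4) with $a=\mu/\cos(\phi/2)$ and $b=\ell\cos(\phi/2)$. Otherwise the lower bound is trivial. For $\phi=\pi$, use the circle $|\lambda|=\mu$. ∎

## 4 Limitations of all first-order algorithms

Periodic control can overcome an unknown sign of the gain [24]. For $K=[-\ell,-\mu]\cup[\mu,\ell]$, the gain margin problem has no solution. Nevertheless, gradient descent with alternating steps $1/\ell$ and $-1/\ell$ converges uniformly on the affine members of $\mathcal M_{K,M}$, because
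$$\|(I-J^2/\ell^2)^k\|\le M(1-\mu^2/\ell^2)^k .$$
One might therefore expect a periodic counterpart of Theorem 6. We now show that there is none.

### 4.1 Complex eigenvalues from real ones

The proof of Lemma 3 shows that a resolvent bound at a real point passes from the Jacobians to the increments of a map. At non-real points this fails: a map with only real eigenvalues can imitate a matrix with complex ones.

**Lemma 9.** *For each compact interval $I$ of positive length there is $C>1$ with the following property. Let $n\ge2$. Suppose that $\zeta$ lies in the middle third of $I$, or that $\zeta$ is non-real and this middle third subtends an angle of at least $2\pi/n$ at $\zeta$.*

*Then there is a real $n\times n$ matrix $A_\zeta$ with eigenvalue $\zeta$ such that, for every finite $Z\subset\mathbb R^n$, some $\Phi\in\mathcal M_{I,C^n}$ satisfies $\Phi(y)=A_\zeta y$ for all $y\in Z$.*

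*Proof.* Write $I=[a,a+3\delta]$. For $s\in[a,a+2\delta]$, put
$$p_s(z)=\prod_{j=1}^n\Big(z-s-\frac{j\delta}n\Big).$$
Let $B_s$ be the companion matrix of $p_s$, with the coefficients in its last column. Its eigenvalues are distinct and lie in $I$.

The matrix $B_s$ is diagonalized by a Vandermonde matrix. The entries of the inverse are coefficients of Lagrange polynomials, whose denominators have modulus
$$(\delta/n)^{n-1}(j-1)!\,(n-j)!\ge(\delta/2)^{n-1}e^{-n}.$$
The condition number is consequently at most $C^n$, with $C$ depending only on $I$.

If $\zeta$ is in the middle third, it is an eigenvalue of some $B_s$, and we take this linear map. Suppose now that $\zeta$ is non-real.

As $s$ increases, each root of $p_s$ crosses the entire middle third. The argument of the nonzero number $p_s(\zeta)$ thus changes monotonically by at least $2\pi$. It follows that $0$ is interior to the convex hull of the curve $s\mapsto p_s(\zeta)$.

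The averages of this curve against positive continuous probability densities form a convex set whose closure contains the curve. Hence one such average is $0$. Traversing the quantile function of that density forward and then backward gives a continuous function $s:[0,1]\to[a,a+2\delta]$ with
$$s(0)=s(1),\qquad\int_0^1p_{s(\theta)}(\zeta)\,d\theta=0.$$

Define $A_\zeta=\int_0^1B_{s(\theta)}\,d\theta$. This is the companion matrix of the averaged polynomial, so $\zeta$ is one of its eigenvalues. The difference $B_{s(\theta)}-A_\zeta$ vanishes outside its last column $v(\theta)$. This column satisfies $v(0)=v(1)$ and $\int_0^1v=0$.

Choose an increasing sequence $(\eta_k)_{k\in\mathbb Z}$, tending to $\pm\infty$, that contains the last coordinates of all points of $Z$. On $[\eta_k,\eta_{k+1}]$, set
$$V(\eta)=(\eta_{k+1}-\eta_k)\int_0^{(\eta-\eta_k)/(\eta_{k+1}-\eta_k)}v(\theta)\,d\theta .$$
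Then $V$ is $C^1$ and vanishes at every $\eta_k$. The map $\Phi(y)=A_\zeta y+V(y_n)$ agrees with $A_\zeta$ on $Z$, and each of its Jacobians is one of the matrices $B_s$. ∎

### 4.2 The gain margin problem decides solvability

**Theorem 10.** *Suppose every real point of $K$ belongs to an interval of positive length contained in $K$. The following are equivalent.*

1. *The gain margin problem for $K$ is solvable.*
2. *For every $M$, some LTI algorithm satisfies (1) on $\mathcal M_{K,M}$ with $\gamma<1$.*
3. *For every $M$, some algorithm satisfies (1) on $\mathcal M_{K,M}$ with $\gamma<1$.*

*If these conditions fail, there is an $M$, depending only on $K$, such that for every algorithm and every $N$, some $F\in\mathcal M_{K,M}$ gives*
$$\|x[N]-x^\star\|\ge\|x[0]-x^\star\|>0. \tag{11}$$

*Proof.* Assume (1) in the list. By Proposition 1, $K$ lies in a regular set. The homotopy constructed in Theorem 7, together with Proposition 5, gives the second condition. The second condition implies the third.

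Suppose the first condition fails. Then $K$ contains intervals $I_-\subset(-\infty,0)$ and $I_+\subset(0,\infty)$. Let $E$ be the circle whose diameter joins their midpoints. This circle encloses $0$.

At each non-real point of $E$, consider the larger of the angles subtended by the two middle thirds. This function is positive and continuous, and it tends to $\pi$ at the two real points of $E$. It is therefore bounded below by a positive number.

Lemma 9 thus applies to every $\zeta\in E$, using $I_-$ or $I_+$, with one value of $n$. Let $M=C^n$, where $C$ is the larger of the two constants.

Given an algorithm and $N$, apply Proposition 2 to the resulting blocks $A_\zeta$. By (5), we obtain an affine map on which (11) holds. This map is block diagonal in orthogonal coordinates centered at $x^\star$.

Replace each block by the nonlinear map from Lemma 9. For $Z$, take the origin and the corresponding components of $x[t]-x^\star$, $0\le t\le N$. The new map belongs to $\mathcal M_{K,M}$, as one sees by normalizing each block's eigenvector matrix to norm one. It vanishes at $x^\star$ and agrees with the affine map at every query. The algorithm therefore produces the same iterates, which proves (11) and excludes the third condition. ∎

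In particular, (11) holds for $K=[-\ell,-\mu]\cup[\mu,\ell]$, for any $\mu<\ell$ and suitable $M$.

**Remark 2.** Lifting does not bring periodic algorithms under Theorem 6. For two alternating steps, the lifted update has Jacobian
$$(I+F'(y)/\ell)(I-F'(x)/\ell),$$
where $x$ and $y$ are different points. Convergence on linearizations controls this product only when the two Jacobians coincide. ◇

### 4.3 The price of nonlinearity

For $K=[\mu,\ell]$, the affine members of $\mathcal M_{K,M}$ have time constant $\sqrt\kappa$, whatever the value of $M$. The nonlinear members can be slower by an arbitrarily large power of $\kappa$.

**Theorem 11.** *There are absolute constants $c>0$ and $M_0$ such that, for each $M\ge M_0$ and all sufficiently large $\kappa=\ell/\mu$,*
$$\kappa^{c\log M}\le\tau(\mathcal M_{[\mu,\ell],M})\le4\kappa^{1.3M}.$$

*Proof.* The upper bound is Theorem 7.

For the lower bound, take $I=[1/2,3/2]$ and let $0<\vartheta\le\pi/2$. For $0<|\psi|\le\pi-\vartheta$, the middle third of $I$ subtends at $e^{i\psi}$ the angle
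$$\int_{5/6}^{7/6}\frac{|\sin\psi|}{|e^{i\psi}-s|^2}\,ds\ge c_1\vartheta,$$
with $c_1>0$ absolute. Indeed, the angle is bounded away from zero for $|\psi|\le\pi/2$, and is at least $(\sin\vartheta)/15$ on the remaining arc.

With $C$ from Lemma 9, choose
$$n=\lfloor\log M/\log C\rfloor,\qquad\vartheta=\frac{2\pi}{c_1n},\qquad\phi=\pi-\vartheta .$$
For large $M_0$, we have $n\ge2$ and $\vartheta\le\pi/2$. The lemma then applies to all $e^{i\psi}$ with $|\psi|\le\phi$.

Multiplying its maps by positive constants preserves their eigenvectors. We thus obtain suitable blocks in $\mathcal M_{[\mu,\ell],M}$ for every $\zeta$ with
$$2\mu\le|\zeta|\le2\ell/3,\qquad|\arg\zeta|\le\phi .$$
By (4), for large $\kappa$ this region contains a lens of half-angle $\phi$ with $b/a=\frac\kappa3\cos^2(\phi/2)$. Repeat the block replacement of Theorem 10 with this lens as $E$. By (3) and (5),
$$\tau(\mathcal M_{[\mu,\ell],M})\ge\Big(\frac\kappa3\cos^2\frac\phi2\Big)^{c_1n/4}.$$
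The base exceeds $\sqrt\kappa$ for large $\kappa$, and the claim follows. ∎

## 5 Sector-bounded gradients

The algorithms of Section 3 exploit information about all pairs of points. The class $\mathcal S_{\mu,\ell}$ of [1] compares each point only with the minimizer:
$$\Big\|\nabla f(x)-\tfrac{\ell+\mu}2(x-x^\star)\Big\|\le\tfrac{\ell-\mu}2\|x-x^\star\|. \tag{12}$$
It was suggested in [1] that gradient descent is the fastest method for this class. Related optimality results concern rates certified for LTI algorithms [25], and the class defined by a restricted secant inequality and an error bound [26]. Interpolating a linear map at the queries gives a short proof.

**Proposition 12.** *The optimal rate on $\mathcal S_{\mu,\ell}$ is $(\kappa-1)/(\kappa+1)$, even if algorithms may use function values.*

*Proof.* By (12), gradient descent with step $2/(\ell+\mu)$ attains this rate.

For the converse, let $a=(\ell+\mu)/2$ and $0<b<(\ell-\mu)/2$. The disc $E=\{|\lambda-a|\le b\}$ has $\rho_E=b/a$. Apply Proposition 2 with normal blocks, reporting $\frac a2\|x[t]-x^\star\|^2$ as the function value. The resulting matrix satisfies $\|J-aI\|\le b$.

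Put $v_t=(J-aI)(x[t]-x^\star)$ and define
$$f(x)=\frac a2\|x-x^\star\|^2+\sum_t\langle v_t,x-x[t]\rangle\Big(1-\frac{\|x-x[t]\|^2}{\delta^2}\Big)_+^2,$$
summing over the distinct queries other than $x^\star$. For small $\delta$, the supports are disjoint and avoid $x^\star$, so $f$ reproduces all reported values and gradients.

At distance $s\delta\le\delta$ from $x[t]$, the gradient of its summand is $v_t$ multiplied by a symmetric matrix with eigenvalues $(1-s^2)^2$ and $(1-s^2)(1-5s^2)$. Its norm is therefore at most $b\|x[t]-x^\star\|$. Hence (12) holds for small $\delta$. Letting $b$ increase to $(\ell-\mu)/2$ completes the proof. ∎

## 6 Epilogue

On quadratic functions, periodic schedules cannot improve the rate given by the gain margin. Theorem 10 is a nonlinear counterpart of this fact. When arbitrary bounded non-normality is allowed, no deterministic algorithm handles more sets of eigenvalues than time-invariant linear design does. Conversely, every set handled by that design is tractable for nonlinear equations.

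The quantitative bounds are not matched. The exponent in Theorem 11 lies between $c\log M$ and $1.3M$, and we do not claim that $2.6$ is the best constant in Theorem 7. The lower bounds concern deterministic algorithms, in dimensions that grow with the number of evaluations. Lemma 9 also relies on non-normality, so it leaves open the case of symmetric indefinite Jacobians.

## Appendix A: Proof of Proposition 2

The function $(\nu,p)\mapsto\int|p|^2d\nu$ is linear on the compact convex set of probability measures on $E$, and convex in $p$. By the minimax theorem, some $\nu$ satisfies
$$\int|p|^2d\nu\ge m_N(E)^2$$
for every real $p$ of degree at most $N$ with $p(0)=1$. Only finitely many moments are involved. By Carathéodory's theorem, we may take $\nu$ to have finitely many atoms $\zeta_j$, with masses $\nu_j$.

Let $w_j$ be a complex unit eigenvector of $A_{\zeta_j}$ for $\zeta_j$, and put
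$$A=\bigoplus_j(A_{\zeta_j}\oplus A_{\zeta_j}),\qquad b=\big(\sqrt{\nu_j}\operatorname{Re}w_j,\ \sqrt{\nu_j}\operatorname{Im}w_j\big)_j\in\mathbb R^k .$$
Then $\|b\|=1$, and $\|p(A)b\|\ge m_N(E)$ for all the polynomials above.

Work in dimension $d=k(N+1)$, with the origin at $x[0]$. Let $\widehat A$ be the direct sum of $N+1$ copies of $A$, indexed from $0$, and let $\widehat b=(b,0,\dots,0)$. We construct a linear isometry $U$ on an increasing sequence of subspaces of $\mathbb R^d$.

Just before query $t$ is answered, the domain of $U$ contains the queries through $x[t]$ and all earlier answers. Its range lies in
$$\operatorname{span}\{Ab,\dots,A^tb\}\times(\mathbb R^k)^t\times\{0\}^{N-t}. \tag{13}$$
Initially, the domain is $\{0\}$.

To answer the query, put $y=\widehat A(Ux[t]-\widehat b)$. Extend $U$, if necessary, by adjoining $y$ to its range, and return $U^{-1}y$. The number $\|Ux[t]-\widehat b\|$ can be reported at the same time.

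If $x[t+1]$ lies outside the current domain, map its normalized orthogonal component to a unit vector in block $t+1$. That block is orthogonal to the current range. Thus (13) holds at time $t+1$.

Finally, extend $U$ to an orthogonal matrix, and set $J=U^{\mathsf T}\widehat AU$ and $x^\star=U^{\mathsf T}\widehat b$. All answers are consistent with $x\mapsto J(x-x^\star)$. By (13), block $0$ of $U(x^\star-x[N])$ equals $p(A)b$ for some real $p$ of degree at most $N$ with $p(0)=1$. This proves the bound. ∎

## Appendix B: Proof of Proposition 5

Divide the homotopy into $n=\lceil\Lambda/\log\frac54\rceil$ pieces of length at most $\log\frac54$. Denote the maps at the division points by $H_0,\dots,H_n$.

By Gronwall's inequality, each increment of $H_j-H_{j-1}$ is at most a quarter as long as the corresponding increment of $H_{j-1}$. The contraction principle then shows, by induction, that every $H_j$ is bijective and that
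$$\Phi_j=H_j\circ H_{j-1}^{-1}$$
is the identity plus a $\frac14$-Lipschitz map.

The algorithm is a cascade of accumulators with states $y_0=x,y_1,\dots,y_{n-1}$, and with $y_n\equiv0$. For $1\le j\le n$, it updates
$$y_{j-1}^+=y_{j-1}-\epsilon_je_j,\qquad e_j=H_j(x)-y_j,\qquad\epsilon_j=40^{1-j}.$$
This is an LTI system in feedback with $F$. We initialize $y_j=H_j(x[0])$ for $j<n$.

Put $u_j=\Phi_j(y_{j-1})-y_j$, $W=\max_j10^{-j}\|u_j\|$, and $e_0=e_{n+1}=0$. Since $\|e_j-u_j\|\le\frac54\|e_{j-1}\|$, induction gives $\|e_j\|\le\frac87\,10^jW$. Moreover,
$$u_j^+=\Phi_j(y_{j-1}-\epsilon_je_j)-y_j+\tfrac{\epsilon_j}{40}e_{j+1}.$$
Comparing the first term with $\Phi_j(y_{j-1}-\epsilon_ju_j)$ yields
$$\begin{aligned}
\|u_j^+\|&\le\big(1-\tfrac34\epsilon_j\big)\|u_j\|+\tfrac{25}{16}\epsilon_j\|e_{j-1}\|+\tfrac{\epsilon_j}{40}\|e_{j+1}\|\\
&\le\big(1-\tfrac34\epsilon_j+\tfrac5{28}\epsilon_j+\tfrac8{28}\epsilon_j\big)10^jW .
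\end{aligned}$$
Hence $W^+\le(1-\epsilon_n/4)W$.

Initially $W=10^{-n}\|H_n(x[0])\|$, and at all times $\|H_n(x)\|=\|e_n\|\le\frac87\,10^nW$. Finally,
$$\epsilon_n\ge40^{-\Lambda/\log(5/4)}\ge e^{-17\Lambda}.$$
The claim follows from (7). ∎
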